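# Robust Dynamic Staffing with Reversible Hires: How Many Forecast Reversals Matter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a platform that hires and releases workers, under a budget, while an adversarial prediction interval shrinks around an unknown demand. Feng, Manshadi, Niazadeh and Neyshabouri (2025) solve this problem in time exponential in the number of changes of the releasing fee. We ask how often the forecast must change direction to produce the worst case. The answer is a Poisson law. If the fee grows by a factor $\kappa$ overall, a plan made for forecasts with at most $k$ reversals can be emulated against all forecasts at no extra staffing cost, provided a fraction $\Pr[\mathrm{Poisson}(\ln\kappa)>k]$ of the budget is held back. For arbitrary fees, $\Theta(\log(1/\varepsilon))$ reversals are necessary and sufficient for additive accuracy $\varepsilon$. This gives an $\varepsilon$-optimal online algorithm with running time $\mathrm{poly}(\text{input})\cdot(1/\varepsilon)^{O(\log(1/\varepsilon))}$. We also show that the exact minimax cost is coNP-hard to compute. Under the Exponential Time Hypothesis, our exponent is optimal for estimating it.

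## 1 Introduction

A firm that commits resources before it knows demand can often undo the commitment for a fee, and the fee rises as the deadline nears. When the forecast drops, the firm can cancel at once and regret it if the forecast recovers. Or it can wait, and pay more if the forecast keeps dropping. The value of flexibility therefore depends on forecasts that change direction.

**Staffing with adversarial predictions.** Feng et al. (2025), henceforth FMNN, give a distribution-free model of this situation. A platform draws workers from $n$ pools of decaying availability over $T$ days, and each day an adversary shows it a narrower interval containing the demand. When hires are irrevocable, FMNN prove that only *single-switch* forecasts matter: the interval moves up for a while and then moves down. A small linear program (LP) and an online emulator then give a minimax optimal algorithm.

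When workers can be released, single-switch forecasts no longer suffice. FMNN (Section 4.2) divide the horizon into $\ell$ epochs of constant fee and allow a switch in each. Their algorithm takes time $\mathrm{poly}(n,T^{\ell})$, which is exponential if the fee rises a little every day. Rounding the fees to accuracy $\varepsilon$ still leaves an exponential dependence on $1/\varepsilon$.

Call a downward move followed by an upward move a *reversal*. Single-switch forecasts are exactly those without reversals. This suggests our question.

> *Against how many forecast reversals must a platform plan in order to be protected against every forecast?*

**Our main contributions.** The answer depends on the total growth of the fee and on the desired accuracy. It is independent of the horizon, the pools, the wages and the number of fee changes.

> **(Informal) Main Result:** For arbitrary fees, $\Theta(\log(1/\varepsilon))$ reversals determine the minimax cost to accuracy $\varepsilon$. The resulting quasi-polynomial running time is optimal under the Exponential Time Hypothesis (ETH).

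More precisely, we prove the following.

(i) *A Poisson law.* An emulator turns any plan for $k$ reversals into a policy for all forecasts, with the budget margin stated in the abstract (Theorem 1).

(ii) *An approximation scheme.* With no assumption on the fees, the $k$-reversal LP converges to the minimax cost at rate $2^{-k/3}$. The corresponding policy respects the budget and the supplies exactly (Theorem 2).

(iii) *Matching lower bounds.* The numbers of reversals in (i) and (ii) have the right order (Proposition 1). Under ETH, the exponent in (ii) is optimal for estimating the minimax cost, and FMNN's exponent $\Theta(\ell)$ is optimal for computing it exactly (Theorem 3).

### 1.1 Summary of our Techniques

**Waiting as insurance.** Suppose the forecast has just dropped, today's fee is $q$, and tomorrow's is $q'>q$. Keeping one more worker overnight saves $q$ if the forecast recovers and loses $q'-q$ if it drops again. This bet is fair when a reversal has probability $1-q/q'$. These probabilities sum to at most $\ln\kappa$, so insurance against many reversals is cheap. Our emulator buys this insurance by releasing workers as late as its budget allows.

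**A stochastic problem inside the robust one.** On suitable instances, the same hedging converts a saving that depends on the forecast into its expectation. Small wage discounts then create an online stochastic matching problem. We use that problem to evaluate a quadratic polynomial in the adversary's earlier moves, and the polynomial tests for a clique.

### 1.2 Practical & Managerial Insights

Suppose the fee doubles over the horizon. Planning for one, two or three reversals then requires holding back at most 15.4%, 3.4% or 0.6% of the budget. These margins are the same whether forecasts and fees are updated daily or hourly, and no extra workers are needed. Further related work is discussed in Section EC.1.

## 2 Preliminaries

**Setting & notations.** We use FMNN's model with costly hiring and releasing. The demand $d$ lies in a known range $[L_0,R_0]\subseteq\mathbb R_+$ of length $\Delta_0$, where $R_0>0$. On day $t\in[T]$ the platform sees an interval $[L_t,R_t]\ni d$ whose length is at most a known bound $\Delta_t$. It then hires $x_{it}\ge0$ workers from pool $i$ at wage $p_{it}\ge 0$, and releases $y_t\ge0$ hired workers at fee $q_t\ge0$. As in FMNN, the fee is common to all pools, and decisions must satisfy

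$$\sum_t \frac{x_{it}}{\rho_{it}}\le s_i\quad(i\in[n]),\qquad \sum_t\Big(\sum_i p_{it}x_{it}+q_ty_t\Big)\le B .$$

Here $s_i$ is the size of pool $i$, $\rho_{it}$ is its availability rate, and $B$ is the budget. An infinite price forbids an action.

Let $N_t$ be the headcount after day $t$. The staffing cost is $c(d-N_T)^++C(N_T-d)^+$. The *minimax cost* $\Gamma^*(B)$ is the least worst-case expected cost of a feasible online algorithm. We write $|\mathcal I|$ for the encoding length of an instance.

**Three normalizations.** The following are without loss.

*(N1) Intervals are nested and have length exactly $\Delta_t$.* Replace $\Delta_t$ by its running minimum. The platform can then maintain nested intervals of these lengths around the intersection of the predictions so far. Thus $L_t-L_{t-1}\in[0,\delta_t]$, where $\delta_t=\Delta_{t-1}-\Delta_t$. In terms of the *surplus* $z_t=N_t-L_t$, the worst-case cost is the convex function
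$$f(z_T)=\max\{Cz_T,\ c(\Delta_T-z_T)\}.$$

*(N2) Headcounts may be left unconstrained, or clipped to $[0,R_0]$.* Given any plan, follow the projection of its headcount onto $[0,R_0]$. Projection is monotone and 1-Lipschitz, so this only scales down each day's hires and releases. It does not increase the cost, and it never releases more workers than are employed.

*(N3) Fees are nondecreasing.* A release can be postponed, so we replace $q_t$ by $\min_{\tau\ge t}q_\tau$.

**Scenario trees.** A word over $\{U,D\}$ describes an extreme forecast: $U$ on day $t$ means $L_t=L_{t-1}+\delta_t$, and $D$ means $L_t=L_{t-1}$. A *reversal* is an occurrence of $DU$.

A *scenario tree* $\mathcal T$ is a prefix-closed set of words of length at most $T$, with root $\emptyset$. Every node $w$ of length less than $T$ must have the child $wD$, and it may lack the child $wU$ only if it ends in $D$. We use two trees:

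- $\mathcal T_k$ consists of the words with at most $k$ reversals. It has $T^{O(k+1)}$ nodes.
- $\mathcal T_{\rm ep}$ consists of the words that reverse on days $t,t+1$ only when $q_t<q_{t+1}$. These are FMNN's scenarios.

## 3 Near-Optimal Staffing from Few Reversals

**High-level sketch of our approach.** We solve an LP on a scenario tree, attach a budget reserve to each node, and emulate the solution using two nodes as guides. The emulation succeeds whenever the budget covers the reserve at the root. We then bound that reserve by a Poisson tail.

### 3.1 The Linear Program and its Emulator

Give every nonroot node $w$ variables $x_i(w),y(w)\ge0$. Let $e(w)$ be the payment for these decisions on day $|w|$. Let $z(w)$ be the surplus after the moves and decisions along $w$, with $z(\emptyset)=-L_0$. The program $\mathrm{LP}(\mathcal T,B)$ minimizes $\Gamma$ subject to the following constraints for every $w\in\mathcal T$ of length $T$:

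$$\sum_t\frac{x_i(w_{1:t})}{\rho_{it}}\le s_i\quad(i\in[n]),\qquad \sum_t e(w_{1:t})\le B,\qquad f(z(w))\le\Gamma .$$

Let $\Gamma_k(B)$ denote the value of $\mathrm{LP}(\mathcal T_k,B)$.

**Lemma 1.** *The value of $\mathrm{LP}(\mathcal T,B)$ is at most $\Gamma^*(B)$.*

*Proof.* The expected decisions of a feasible algorithm satisfy the supply and budget constraints. On a word $w$, its expected cost is at least $Cz(w)$ if $d=L_T$, and at least $c(\Delta_T-z(w))$ if $d=R_T$. ∎

Until Section 3.3, assume $0<q_1\le q_T<\infty$. Put $\kappa=q_T/q_1$ and $\gamma_t=q_t/q_{t+1}$.

**Reserves.** Fix a feasible solution of $\mathrm{LP}(\mathcal T,B')$ with objective $\Gamma$, where $B'\le B$. Set $r(w)=0$ when $|w|=T$. For $|w|=t<T$, define

$$r_D(w)=e(wD)+r(wD),\qquad r_U(w)=\begin{cases}e(wU)+r(wU)&\text{if } wU\in\mathcal T,\\ B&\text{otherwise.}\end{cases}$$

Let $\bar r(w)=\max\{r_U(w),r_D(w)\}$, and set

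$$r(w)=\begin{cases}\gamma_t\,r_D(w)+(1-\gamma_t)\,\bar r(w)&\text{if $w$ ends in $D$,}\\ \bar r(w)&\text{otherwise.}\end{cases}$$

Thus an unplanned reversal is charged the entire budget, but only with weight $1-\gamma_t$.

> **Procedure 1: Two-Guide Emulator.** Start with guides $u=v=\emptyset$. On day $t$, observe the prediction. Let $z$ be the resulting surplus and $b$ the remaining budget. Set $u\leftarrow uU$, $v\leftarrow vD$ and $h=(z-z(v))^+$. Apply the first rule whose condition holds.
>
> 1. If $z<z(u)$, hire $z(u)-z$ workers in proportion to $(x_i(u))_i$, and set $v\leftarrow u$.
> 2. If $t=T$, release $h$ workers.
> 3. If $b<r_D(v)+q_{t+1}h$, release the amount $y$ that solves $b-q_ty=r_D(v)+q_{t+1}(h-y)$, and set $u\leftarrow v$.
> 4. Otherwise, do nothing.

**Lemma 2.** *If $r(\emptyset)\le B$, then Procedure 1 is well defined and feasible, and its cost is at most $\Gamma$ on every prediction sequence.*

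*Proof.* We show that three invariants hold at the end of each day $t<T$.

(a) In every pool, the supply used is at most that used along $u$, and at most that used along $v$.

(b) $uU\in\mathcal T$, $\ z\ge z(u)$, and $b\ge r_U(u)$.

(c) $b\ge r_D(v)+q_{t+1}(z-z(v))^+$.

They hold for $t=0$ because $B\ge\bar r(\emptyset)$. Assume they hold after day $t-1$, and consider day $t$ just after the guides advance. The prediction has lowered the surplus by an amount in $[0,\delta_t]$. Hence (b) gives

$$z\ge z(u)-\sum_i x_i(u),\qquad b\ge e(u)+r(u). \tag{1}$$

Also, $z(v)$ has fallen by at most $y(v)$, and $e(v)\ge q_ty(v)$. Hence (c) gives

$$b\ge r(v)+q_th. \tag{2}$$

*Rule 1.* By (1), we hire at most $x_i(u)$ from pool $i$. Afterwards $z=z(u)$, $b\ge r(u)$ and $v=u$. If $t=T$, the cost is at most $\Gamma$. If $t<T$, the invariants follow because $u$ ends in $U$, so that $uU\in\mathcal T$ and $r(u)=\bar r(u)$.

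The other rules hire nobody, so they preserve (a).

*Rule 2.* The release is affordable by (2). The final surplus is $\min\{z,z(v)\}$, which either equals $z(v)$ or lies in $[z(u),z(v)]$. Since $f$ is convex, the cost is at most $\Gamma$.

*Rule 3.* Consider the affine function $y\mapsto b-q_ty-r_D(v)-q_{t+1}(h-y)$. It is negative at $0$. It is nonnegative at $h$, by (2) and $r(v)\ge r_D(v)$. So $\gamma_t<1$ and the root $y$ lies in $(0,h]$.

Put $b^+=b-q_ty$ and $h^+=h-y$. Then $b^+=r_D(v)+q_{t+1}h^+$, which is (c). By (2),

$$b^+\ \ge\ r(v)+q_th^+\ =\ \gamma_t\big(r_D(v)+q_{t+1}h^+\big)+(1-\gamma_t)\bar r(v)\ =\ \gamma_tb^++(1-\gamma_t)\bar r(v).$$

Therefore $b^+\ge r_U(v)$. We have just spent a positive amount, so $b^+<B$, which forces $vU\in\mathcal T$. The new surplus is $z(v)+h^+\ge z(v)$. Thus (b) holds with $u=v$.

*Rule 4.* Invariant (c) holds because Rule 3 did not apply. Invariant (b) follows from $z\ge z(u)$, from (1), and from the fact that $u$ ends in $U$.

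Reserves are nonnegative, so the budget is never exceeded. ∎

### 3.2 The Poisson Law

Define $\beta_k=\Pr[\mathrm{Poisson}(\ln\kappa)\le k]$.

**Lemma 3.** *If $\mathcal T=\mathcal T_k$, then $r(\emptyset)\le B'+(1-\beta_k)B$. If $\mathcal T=\mathcal T_{\rm ep}$, then $r(\emptyset)\le B'$.*

*Proof.* Let $A(w)\ge0$ be $B'$ minus the payments along $w$. Let $Y_1,\dots,Y_{T-1}$ be independent Bernoulli variables with means $1-\gamma_t$, and let $Y_0=0$. Put
$$\psi_t(j)=\Pr[\,j+Y_t+\dots+Y_{T-1}>k\,].$$
We claim that every $w\in\mathcal T_k$ of length $t$ with $j$ reversals satisfies
$$r(w)\le A(w)+B\,\psi_t(j).$$

This is clear for $t=T$, and we proceed backwards. If $w$ does not end in $D$, both children have $j$ reversals. The claim follows from $\psi_{t+1}(j)\le\psi_t(j)$.

If $w$ ends in $D$, then
$$r_D(w)\le A(w)+B\psi_{t+1}(j),\qquad \bar r(w)\le A(w)+B\psi_{t+1}(j+1).$$
The second bound also holds when $wU$ is missing, since then $j=k$ and $\psi_{t+1}(j+1)=1$. Averaging with weights $\gamma_t$ and $1-\gamma_t$ proves the claim.

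Each $Y_t$ is distributed as $\min\{1,\mathrm{Poisson}(\ln(q_{t+1}/q_t))\}$. These Poisson means sum to $\ln\kappa$, so $\psi_0(0)\le1-\beta_k$.

In $\mathcal T_{\rm ep}$, a child is missing only when $\gamma_t=1$. The same induction then gives $r(w)\le A(w)$. ∎

Lemmas 1–3 together prove our first theorem.

**Theorem 1.** *Suppose the fees are positive and finite. For every $k\ge0$,*
$$\Gamma_k(B)\ \le\ \Gamma^*(B)\ \le\ \Gamma_k(\beta_kB).$$
*For any $B'\le\beta_kB$, Procedure 1 applied to an optimal solution of $\mathrm{LP}(\mathcal T_k,B')$ is feasible for budget $B$ and has cost at most $\Gamma_k(B')$. Moreover, the value of $\mathrm{LP}(\mathcal T_{\rm ep},B)$ equals $\Gamma^*(B)$.*

The last equality is due to FMNN. Procedure 1 attains it with one LP, whereas their algorithm solves a new LP in each epoch.

### 3.3 Arbitrary Fees

**Theorem 2.** *For arbitrary fees in $[0,\infty]$ and every $k\ge0$,*
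$$0\le\Gamma^*(B)-\Gamma_k(B)\le(2c+C)R_0\,2^{-(k+1)/3}.$$
*For every $\varepsilon\in(0,\frac12)$, a deterministic feasible online algorithm has cost at most $\Gamma^*(B)+\varepsilon(c+C)R_0$ and runs in time $\mathrm{poly}(|\mathcal I|)\cdot(1/\varepsilon)^{O(\log(1/\varepsilon))}$. It also estimates $\Gamma^*(B)$ within the same error.*

*Proof.* Assume $B>0$; otherwise forbid all actions of positive price and set $B=1$. Let $\eta=2^{-(k+1)/3}$, and let $q'_t$ be the projection of $q_t$ onto $[\eta B/R_0,\ B/(\eta R_0)]$.

The fees $q'$ have $\kappa\le\eta^{-2}$. If $Y\sim\mathrm{Poisson}(\ln\kappa)$, then $\mathbb E\,2^Y=\kappa$. Markov's inequality gives $1-\beta_k\le2^{-(k+1)}\eta^{-2}=\eta$.

*Step 1: passing to $q'$.* Take an optimal solution of $\mathrm{LP}(\mathcal T_k,B)$, clipped as in (N2). Let $t_0$ be the last day with $q_t<q'_t$, if there is one. Before $t_0$, follow the running maximum of the planned headcount. On day $t_0$, return to the plan.

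This needs no additional hires, and at most $R_0$ releases up to day $t_0$. So the new solution spends at most $(1+\eta)B$ under $q'$.

Now scale all decisions by $(1-\eta)/(1+\eta)$. Spending falls to at most $(1-\eta)B$, and final headcounts fall by at most $2\eta R_0$. Hence the LP with fees $q'$ and budget $(1-\eta)B$ has value $V\le\Gamma_k(B)+2c\eta R_0$.

*Step 2: returning to $q$.* By Theorem 1, Procedure 1 has cost at most $V$ with fees $q'$ and budget $B$. Simulate it, but skip its releases on days with $q_t>q'_t$. Their fee under $q'$ is $B/(\eta R_0)$, so they total at most $\eta R_0$. The result is feasible under $q$ and costs at most $V+C\eta R_0$. This proves the first statement.

*Step 3: shortening the horizon.* Choose $k$ so that $\eta$ is a power of two in $(\varepsilon/6,\varepsilon/3]$. Before Steps 1 and 2, round every $\Delta_t$ up to a multiple of $\eta R_0$, capped at $\Delta_0$. An algorithm for the rounded instance is valid for the original one.

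Rounding raises $\Gamma^*$ by at most $c\eta R_0$. To see this, maintain nested intervals $I_t$ of the original lengths such that $I_t+[0,\eta R_0]$ contains the current prediction. Feed these intervals to an optimal algorithm for the original instance.

After rounding, the interval changes on at most $1/\eta$ days. Merge the days into at most $1/\eta+1$ periods in which it is constant. A period offers all hiring options of its days, together with its lowest fee. The proofs above apply unchanged to periods, because they only ever scale a hiring vector down.

The LP now has $(1/\eta)^{O(k)}$ nodes, where $k=O(\log(1/\varepsilon))$. The number $V+C\eta R_0$ bounds the algorithm's cost and lies between $\Gamma^*(B)$ and $\Gamma^*(B)+(3c+C)\eta R_0$. ∎

## 4 Matching Lower Bounds

**Balanced instances.** Both lower bounds use instances with $c=C=1$, $\rho_{it}=1$ and $L_0=\Delta_T=0$. The horizon begins with an extra day $0$ that brings no information, has zero wages, and has fee $q_1$. One pool, pool $0$, is large enough never to bind in the solutions we construct.

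Each day $t\ge1$ has a *base wage* $p_t>0$ and a *step* $a_t>0$, and $\delta_t=a_t(1+p_t/q_t)$. Base wages and fees are nondecreasing. The *reference headcount*
$$\bar N_t=L_t+\sum_{\tau>t}a_\tau p_\tau/q_\tau$$
rises by $a_t$ on a $U$ day, falls by $a_tp_t/q_t$ on a $D$ day, and ends at $d$. Following it at base wages costs $B_0=\sum_tp_ta_t$ on every word.

Let $o_t=N_t-\bar N_t$ be the *offset*, so that the staffing cost is $|o_T|$. For any sequence $\pi$ with $\pi_0=0$, summation by parts gives

$$\sum_{t=1}^T\pi_t(o_t-o_{t-1})=\pi_To_T-G_T,\qquad\text{where } G_t=\sum_{\tau=1}^t o_{\tau-1}(\pi_\tau-\pi_{\tau-1}). \tag{3}$$

The *standard prices* are $\pi_t=p_t$ on $U$ days and $\pi_t=-q_t$ on $D$ days. They form a martingale under the *standard law*, in which day $t$ is $U$ with conditional probability $(\pi_{t-1}+q_t)/(p_t+q_t)$.

At base wages, the spending on day $t$ is at least $p_ta_t+\pi_t(o_t-o_{t-1})$. Equality holds if the platform only hires on $U$ days and only releases on $D$ days. The next lemma is the replication argument of Cox et al. (1979).

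**Lemma 4.** *For every $Z:\{U,D\}^T\to[0,A]$, there are nonanticipating offsets with $o_T=0$ and $|o_{t-1}|\le A/(p_t+q_t)$ such that, on every word, the standard prices satisfy $\sum_t\pi_t(o_t-o_{t-1})=Z-\mathbb EZ$.*

*Proof.* Let $Z(w)$ be the expectation of $Z$ when the standard law is continued from $w$. At a node $w$ of length $t-1$, set $o_{t-1}=(Z(wD)-Z(wU))/(p_t+q_t)$. For either next letter, $Z(\cdot)$ changes by $-o_{t-1}(\pi_t-\pi_{t-1})$. Sum over $t$ and apply (3). ∎

### 4.1 The Number of Reversals

**Proposition 1.** *Consider the balanced instance with one pool, $T\ge2$, $p_t=q_t=\theta^{t-1}$ and $a_t=1/p_t$, where $\theta>1$. Then $\kappa=\theta^{T-1}$ and $\Gamma^*(B)\ge(T-B)/\kappa$. On the other hand:*

*(i) if $\theta=2$, then $\Gamma_k(8k+7)=0$;*

*(ii) if $T=2k+2$, then $\Gamma_k(T-P)=0$, where $P=\frac12\big(\frac{1-1/\theta}{2}\big)^{2k+1}$.*

*Proof.* Here $B_0=T$. Under the standard law $\mathbb EG_T=0$, so (3) gives $B\ge T-\kappa\,\mathbb E|o_T|$ for every feasible algorithm.

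For (i), write $\sigma_t=1$ for $U$ and $\sigma_t=-1$ for $D$. Take $o_0=o_T=0$, and $o_t=\sigma_ta_t$ otherwise. Day $1$ costs $2$, day $T$ costs $|\sigma_T-2\sigma_{T-1}|$, and every other day costs $2|\sigma_t-\sigma_{t-1}|$. A word with at most $k$ reversals changes letter at most $2k+1$ times. The total is therefore at most $3+4(2k+1)$.

For (ii), apply Lemma 4 to the indicator of the word $(DU)^{k+1}$, which has probability $P$. Then $|o_t-o_{t-1}|\le a_t$, so the platform only hires on $U$ days and only releases on $D$ days. It spends $T-P$ on every other word. ∎

Suppose some factor $\beta$, depending only on $k$ and $\kappa$, could replace $\beta_k$ in Theorem 1. Letting $B\uparrow T$ in (i) gives $\beta\le(8k+7)/(1+\log_2\kappa)$. For fixed $\kappa>1$, part (ii) gives $1-\beta\ge P/T=k^{-(2+o(1))k}$, while $1-\beta_k=k^{-(1+o(1))k}$. Finally, (i) with $T=8k+8$ and $B=8k+7$ gives $\Gamma^*(B)-\Gamma_k(B)\ge2^{-8k-9}R_0$, since $R_0<4$.

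Combining these bounds with Theorems 1 and 2 answers our question.

| Guarantee | Reversals necessary and sufficient |
|---|---|
| Fixed budget margin, $\kappa\to\infty$ | $\Theta(\log\kappa)$ |
| Budget margin $\varepsilon$, fixed $\kappa>1$ | $\Theta\big(\log\frac1\varepsilon\big/\log\log\frac1\varepsilon\big)$ |
| Additive error $\varepsilon(c+C)R_0$, arbitrary fees | $\Theta\big(\log\frac1\varepsilon\big)$ |

### 4.2 The Running Time

A different method might avoid scenario trees altogether. The following reduction, proved in Section EC.2, limits what any method can achieve.

**Lemma 5.** *Given a graph on $M$ vertices and an integer $2\le K\le M$, one can construct in time $\mathrm{poly}(M)$ an instance with $44K+3$ fee epochs and the following properties. If the graph has no $K$-clique, then $\Gamma^*=0$. If it has one, then $\Gamma^*\ge2^{-O(K)}M^{-O(1)}R_0$.*

We use two consequences of ETH. First, $K$-Clique has no algorithm with running time $g(K)M^{o(K)}$ for any computable $g$ (Chen et al. 2006). Second, 3-Coloring on $\nu$ vertices has no algorithm with running time $2^{o(\nu)}$ (Impagliazzo et al. 2001).

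**Theorem 3.** *Deciding whether $\Gamma^*=0$ is coNP-hard. Under ETH:*

*(i) no algorithm computes $\Gamma^*$ in time $g(\ell)\,|\mathcal I|^{o(\ell)}$, where $\ell$ is the number of fee epochs and $g$ is computable;*

*(ii) no algorithm estimates $\Gamma^*$ within $\varepsilon(c+C)R_0$ in time $(|\mathcal I|/\varepsilon)^{o(\log(1/\varepsilon))}$.*

*Proof.* The first statement and (i) follow directly from Lemma 5.

For (ii), split a 3-Coloring instance into $K=\lceil\sqrt\nu\,\rceil$ groups of at most $K$ vertices. Create one vertex for each proper coloring of each group, and join compatible colorings of different groups. The new graph has $M\le K3^K$ vertices, and it has a $K$-clique exactly when the instance is 3-colorable.

Lemma 5 gives $|\mathcal I|=2^{O(\sqrt\nu)}$, and an accuracy $\varepsilon=2^{-\Theta(\sqrt\nu)}$ separates the two cases. The stated running time would be $2^{o(\nu)}$. ∎

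## 5 Conclusion & Future Directions

Reversible hiring makes the minimax cost hard to compute, but the effect of additional forecast reversals decays at least exponentially. Under ETH, the exponent of $1/\varepsilon$ needed to estimate the minimax cost is $\Theta(\log(1/\varepsilon))$.

**Future research.** Our reduction uses many pools and wages with one-day discounts. We leave open the exact complexity with few pools or with nondecreasing wages. The reduction also concerns the value of the game, so it does not exclude a faster near-optimal policy that never certifies its own cost. Pool-dependent fees are another direction, since the platform must then decide whom to release.

## EC.1 Further Related Work

*Decisions with shrinking intervals.* FMNN is the closest work. The model, the argument of Lemma 1, and the plan of emulating an LP for a restricted adversary are theirs. Chen et al. (2025) study competitive ordering with prediction intervals and changing purchase costs. Their exact method also becomes superpolynomial when there are many cost phases.

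*Multistage robust optimization.* Bertsimas et al. (2010) show that affine policies are optimal for one-dimensional problems with linear control costs and per-period bounds. Here the supplies and the budget couple the periods, and Theorem 3 shows that tractability is lost. Subsets of scenarios are a standard source of lower bounds (Hadjiyiannis et al. 2011, Daryalal et al. 2023). We identify an explicit subset with an a priori guarantee and a matching policy.

*Borrowed techniques.* Acting only when a lower or upper guide forces it resembles the lazy provisioning of Lin et al. (2013). Replication appears in Cox et al. (1979) and, for binary prediction, in Cover (1965). Martingale prices that lie between a buying and a selling price come from Jouini and Kallal (1995). The square-root grouping in Theorem 3 is standard; see Feige and Kilian (1997). Papadimitriou et al. (2021) prove hardness for integral online stochastic matching. Our matching game is fractional and easy to solve, and the hardness comes from the adversary's choice of its input.

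## EC.2 Missing Proofs

### EC.2.1 Proof of Lemma 5

We construct a balanced instance with a *selection phase* followed by a *matching phase*.

**Step 1: a polynomial that tests for a clique.** The selection phase has $H=44K$ blocks of $M+1$ days. Call a word *regular* if every block has the form $U^vD^{M+1-v}$. Such a block *selects* vertex $v$ if $1\le v\le M$, and it is blank otherwise. For a regular word, define

$$\phi=(\#\{\text{selecting blocks}\}-K)^2+\#\{\text{pairs of blocks selecting equal or nonadjacent vertices}\}.$$

If there is no $K$-clique, then $\phi\ge1$ on every regular word.

Let $\alpha_t=1$ if selection day $t$ is $D$, and $\alpha_t=0$ otherwise. The indicator that a block selects $v$ is the difference of $\alpha$ on its days $v+1$ and $v$. Hence

$$\phi(\alpha)=\sum_{g=1}^m\lambda_g\,\alpha_{t_g}\alpha_{t'_g}+(\text{an affine function of }\alpha),\qquad t_g\ne t'_g,\quad\lambda_g\neq0,$$

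where $m$ and all coefficients are integers of absolute value at most $\mathrm{poly}(M)$.

**Step 2: a matching game that evaluates the polynomial.** The matching phase has one *opening day* with step $a_t=2m$, followed by two *rounds* of $m$ days with $a_t=1$.

In the *matching game*, a player sees the letters of this phase one at a time. On a $U$ day she may draw at most $a_t$ units from the pools, and she earns a *rebate* $\mu_{it}\ge0$ per unit drawn from pool $i$. She draws nothing on $D$ days. Under the *ideal law*, three independent fair coins determine the letter of the opening day, the common letter of round 1, and the common letter of round 2.

Gadget $g$ owns day $g$ of each round. It has two *input pools*, which hold $\alpha=\alpha_{t_g}$ and $\alpha'=\alpha_{t'_g}$ units. All rebates not listed below are zero.

- If $\lambda_g<0$, both inputs have rebate $2|\lambda_g|$ on the gadget's day in round 1. The optimal expected rebate is $|\lambda_g|(\alpha+\alpha'-\alpha\alpha')$.
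- If $\lambda_g>0$, the first input has rebate $8\lambda_g$ on the gadget's day in round 1, and the second has the same rebate on its day in round 2. A *spare pool* of size $2$ has rebate $8\lambda_g$ on both days and $4\lambda_g$ on the opening day.

We evaluate the second gadget. If the opening day is $D$, both of its days can always be served, and the expected rebate is $8\lambda_g$. Suppose the opening day is $U$ and the player keeps $x\in[0,2]$ spare units. Her best expected rebate is $\lambda_g(4(2-x)+8Q)$, where $Q$ is the expected amount served in the rounds:

| $\alpha+\alpha'$ | $Q$ | Maximum over $x$ |
|---|---|---|
| 2 | $1$ | $16\lambda_g$ |
| 1 | $\frac12+\frac12\min\{x,1\}$ | $12\lambda_g$ |
| 0 | $\frac12\min\{x,1\}+\frac x4$ | $10\lambda_g$ |

Averaging over the opening day gives $\lambda_g(9+\alpha+\alpha'+\alpha\alpha')$.

The gadgets have disjoint pools. They share only the opening day, whose capacity covers all spare pools. So the value $F(\alpha)$ of the game under the ideal law is the sum of the gadget values, and it has the same quadratic terms as $\phi$. We can therefore choose numbers $\mu_t$, one for each selection day, and a number $\Phi$ such that

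$$F(\alpha)+\sum_tm\mu_t(1-\alpha_t)=\Phi+\phi(\alpha). \tag{4}$$

**Step 3: the staffing instance.** Each selection day $t$ has $m$ *own pools* of size $1$, which carry rebate $\mu_t$ (of either sign) on that day. The inputs of gadget $g$ are the $g$-th own pools of days $t_g$ and $t'_g$. The remaining pools are the spare pools and pool $0$.

Let $S\le\mathrm{poly}(M)$ be an integer that exceeds a sufficiently large absolute constant, as well as $T$, $|\Phi|$ and $\sum_{i\ne0}s_i\max_t|\mu_{it}|$. Then every unit rebate and every feasible total rebate has absolute value at most $S$. Put $J=S^3$ and $\eta=S^{-4}$.

- In block $j$, set $p_t=q_t=4^j$ and $a_t=m$. The own pools of day $t$ have wage $p_t-\eta\mu_t$. All other pools have wage $5p_t$.
- On the opening day and in rounds 1 and 2, the fees are $4^HJ$, $4^HJ^2$ and $4^HJ^3$. The base wage is $p_t=q_t$ on the opening day, and $p_t=(1+g/J)q_t$ on day $g$ of a round. Pool $i$ has wage $p_t-\eta\mu_{it}$.

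The budget is $B=B_0-\eta(\Phi+\frac12)$. There are $H+3$ fee epochs.

Start the standard law of the matching phase from any price of absolute value at most $5\cdot4^H$. The opening day and the first day of each round are then $U$ with conditional probability $\frac12+O(1/J)$. Within a round, the letter changes with probability $O(1/J)$ per day. So this law is within total variation distance $O(m/J)$ of the ideal law. We record two consequences of the construction.

(F1) Every strategy in the matching game has the same expected rebate under the two laws, up to $O(1/S)$.

(F2) For a matching day $t$, we have $|\pi_t-\pi_{t-1}|\ge1$ unless days $t-1$ and $t$ are both $D$.

**Step 4: without a clique, $\Gamma^*=0$.** By Theorem 1, it suffices to give a solution of cost zero on $\mathcal T_{\rm ep}$. All words in this tree are regular.

Hire $\bar N_0$ workers from pool $0$ on day $0$. Follow the reference headcount through the selection phase, hiring from the own pools. This earns rebate $\sum_tm\mu_t(1-\alpha_t)$ and leaves $\alpha_t$ units in each own pool of day $t$.

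Take an optimal strategy for the ideal law, and let it stop drawing if the word leaves that law's support. Scale its draws by $1-1/J$, and let $Z'$ be the resulting rebate. Apply Lemma 4 to $\eta Z'$ on the matching phase alone, starting from price $0$.

The offsets have absolute value at most $\eta S/(2\cdot4^HJ)\le1/(2J)$. Hence the headcount falls on each $D$ day, and rises by at least $(1-1/J)a_t$ on each $U$ day. We make the strategy's draws and hire the remainder from pool $0$. The matching phase then costs exactly $\sum p_ta_t-\eta\,\mathbb EZ'$, where the sum is over its days.

The initial offset is acquired on the last selection day, at cost $O(\eta S/J)$. By (F1), (4) and $\phi\ge1$, total spending is at most
$$B_0-\eta\big(\Phi+\phi-O(1/S)\big)\le B.$$
Since $o_T=0$, the staffing cost is zero.

**Step 5: with a clique, $\Gamma^*>\eta/(8p_T)$.** Suppose otherwise. Lemma 1, applied to the tree of all words, gives a feasible nonanticipating solution with $|o_T|\le\eta/(8p_T)$ on every word.

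*A random forecast.* We define a random regular word and a martingale $\pi$ with $\pi_0=0$. Consider a block with base wage $p$.

- On its first day, the letter and price become $(U,2p)$ or $(D,-p)$, with the probabilities that preserve the mean. The previous price lies in $[-p/4,5p/4]$, so $U$ has probability at least $\frac14$.
- Suppose the block starts with $U$ and some clique vertex has not yet been selected. Let $v$ be the first such vertex. On day $v+1$ of the block, a fair coin chooses between $(U,5p)$ and $(D,-p)$. The second outcome selects $v$.
- On all other days of the block, the letter and price stay the same.

The matching phase uses the standard prices and law.

Until the clique is complete, each block selects a new clique vertex with conditional probability at least $\frac18$. The probability of ending with an incomplete clique is therefore at most
$$\Pr[\mathrm{Bin}(44K,\tfrac18)<K]\le2^K(15/16)^{44K}\le8^{-K}.$$
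A complete clique gives $\phi=0$, and an incomplete one gives $\phi\le K^2$. Hence $\mathbb E\phi\le\frac18$.

*The rebate must be large.* Define the *waste* $\omega_t$ as the spending on day $t$ before rebates, minus $p_ta_t+\pi_t(o_t-o_{t-1})$. Let $X_t$ be the total number hired on day $t$. On a selection day, let $X'_t\le m$ be the number hired from its own pools. Direct substitution gives:

- on a selection $U$ day, $\omega_t=(\pi_t-p_t)(m-X'_t)+(5p_t-\pi_t)(X_t-X'_t)+(p_t+\pi_t)y_t\ge m-X'_t$;
- on a matching $U$ day, $\omega_t=(p_t+q_t)y_t\ge y_t$;
- on any $D$ day, $\omega_t\ge(p_t+q_t)X_t\ge X_t$.

In particular, $\omega_t\ge0$. Let $Z$ be the total rebate in both phases. The budget constraint, identity (3) and $|\pi_To_T|\le\eta/8$ imply

$$\sum_t\omega_t-G_T\ \le\ \eta\big(Z-\Phi-\tfrac38\big)\ \le\ 2\eta S. \tag{5}$$

Since $G$ is a martingale with mean zero,

$$\mathbb EZ\ge\Phi+\tfrac38,\qquad \mathbb E\sum_t\omega_t\le2\eta S. \tag{6}$$

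*The rebate cannot be large.* By (5), $G_T\ge-2\eta S$ almost surely. Hence $\mathbb E|G_t|\le\mathbb E|G_T|\le4\eta S$ for every $t$. On a matching $U$ day, (F2) gives

$$X_t-a_t=y_t+o_t-o_{t-1}\le\omega_t+|G_{t+1}-G_t|+|G_t-G_{t-1}|,$$

where the middle term is replaced by $\eta$ when $t=T$.

Now remove three kinds of hires from the matching phase:

1. all hires on $D$ days;
2. all hires from own pools of selection $U$ days;
3. any remaining excess over $a_t$ on $U$ days.

The first two kinds total at most $\sum_t\omega_t$. The third has expected total $O(\eta ST)$. The expected rebate removed is therefore $O(\eta S^3)=O(1/S)$.

Conditional on the selection phase, what remains is a legal strategy in the matching game with inputs $\alpha$. By (F1), its expected rebate is at most $F(\alpha)+O(1/S)$. The rebate earned during selection differs from $\sum_tm\mu_t(1-\alpha_t)$ by at most $S\sum_t\omega_t$. Using (4), we obtain

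$$\mathbb EZ\le\Phi+\mathbb E\phi+O(1/S)\le\Phi+\tfrac18+O(1/S).$$

This contradicts (6), because $S$ exceeds a sufficiently large constant.

Finally, $p_T\le2\cdot4^HS^9$ and $R_0\le4S^2$. Hence $\eta/(8p_T)\ge2^{-O(K)}M^{-O(1)}R_0$. ∎
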